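\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\overline{\mathbf{B}}}
\newcommand{\dd}{\mathrm{d}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{corol}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\title{A quasi-Lyapunov characterization of the solvability of differential inclusions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The quasi-Lyapunov existence theorem of Ivanov, Krastanov and Ribarska is extended to a necessary and sufficient condition, valid for every bounded right-hand side. The functions involved are only upper semi-continuous, and trajectories may return to the ``bad points''. One corollary is an Olech-type result which combines lower semi-continuity, convexity and cyclical monotonicity. Two examples are given. The first weakens the nondegeneracy assumption in a recent theorem on chattering. The second is a semi-algebraic inclusion for which the initial points admitting a solution form a non-Borel set.
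\end{abstract}

{\small\noindent\textbf{Keywords:} nonconvex differential inclusions, existence of solutions, quasi-Lyapunov function, chattering

\noindent\textbf{2020 Mathematics Subject Classification:} 34A36, 34A60, 03E15}

\section{Introduction}

Let $D\subseteq\R^n$ be locally closed and let $F:D\rightrightarrows\R^n$. We ask when the problem
\begin{equation}\label{DI}
\dot x\in F(x),\qquad x(0)=x_0
\end{equation}
has a solution, that is, an absolutely continuous $x:[0,T]\to D$, $T>0$, which starts from $x_0$ and satisfies the inclusion almost everywhere.

On an open domain, a bounded mapping with nonempty closed values admits solutions if it is upper semi-continuous and convex-valued (cf.\ \cite{AC}), continuous (Filippov \cite{F}), lower semi-continuous (Bressan \cite{B80}, \L ojasiewicz \cite{L80}), or upper semi-continuous and cyclically monotone (Bressan, Cellina and Colombo \cite{BCC}). Mixed semi-continuity assumptions were treated by Olech \cite{O}, \L ojasiewicz \cite{L85}, Krastanov and Ribarska \cite{KR} and Bivas \cite{Bi}.

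Our starting point is Theorem 3.3 of Ivanov, Krastanov and Ribarska \cite{IKR}. It requires a refining sequence of locally finite, piecewise convex approximations of $F$ on open sets of ``good points''. It also requires a decreasing sequence of continuous, piecewise smooth quasi-Lyapunov functions which vanish exactly at the remaining ``bad points''. The resulting solution never meets a bad point after time zero. The authors mention the possibility of nonsmooth variants, and they ask for a necessary and sufficient condition when $F$ is definable in an o-minimal structure. More recently, Ivanov \cite{I} constructed chattering solutions for two smooth vector fields separated by a hypersurface, under a nondegeneracy assumption on their Lie derivatives.

We prove a condition which is necessary and sufficient for every bounded $F$ (Theorem \ref{main}). The idea is to make the function grow very fast near the bad points. A bounded function can do so only for a short time, so the bad points need not be avoided. We also allow jumps, and then the values of the function can record the ordered partitions of \cite{KR,IKR}. Partitions and refinements therefore disappear from the hypotheses. In the setting of \cite{IKR}, the result dispenses with smoothness, continuity and monotonicity in $k$, and the bad points may correspond to any null set of levels instead of the zero level alone (Corollary \ref{ikr}).

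Several ingredients are classical. Polygonal approximations under contingent conditions come from viability theory (cf.\ \cite{AC}), and our passage to the limit is a lower closure argument in the manner of Cesari \cite{C}. Discarding convexified velocities by tangency or transversality, also over null sets of levels, is an idea found in \cite{B90,BS,CP,KR,LR}.

Section 2 collects the tools. Section 3 contains the characterization and two corollaries. Section 4 applies it to chattering, and then shows that no Borel condition on $x_0$ can characterize solvability for all semi-algebraic inclusions. Section 5 discusses what remains open.

\section{Preliminaries}

We write $\B$ for the closed unit ball. Inequalities and minima of vectors are taken componentwise, a scalar standing for a constant vector. The Bouligand cone $T_A(z)$ consists of the limits of $(z_i-z)/t_i$ with $z_i\in A$ and $t_i\searrow0$. For a countable family $\mathcal A$ of subsets of a Euclidean space we put
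$$T_{\mathcal A}(z)=\{e:\ e\in T_A(z)\text{ and }-e\in T_A(z)\text{ whenever }z\in A\in\mathcal A\}.$$

\begin{lem}\label{tangent}
If a function $\gamma$ on $[0,T]$ is differentiable almost everywhere, then $\dot\gamma(t)\in T_{\mathcal A}(\gamma(t))$ almost everywhere.
\end{lem}
\begin{proof}
For each $A\in\mathcal A$, all but countably many points of $\gamma^{-1}(A)$ are accumulation points of this set from both sides.
\end{proof}

\begin{definition}
Let $w:E\to\R^\nu$, $x\in E\subseteq\R^n$, $v\in\R^n$ and $\rho\in(-\infty,+\infty]^\nu$. We write $\dd_Ew(x;v)\ge\rho$ if there are $y_i\in E$ and $t_i\searrow0$ with
$$\frac{y_i-x}{t_i}\to v,\qquad\liminf_{i\to\infty}\frac{w(y_i)-w(x)}{t_i}\ge\rho .$$
The same sequences must serve for all components of $w$.
\end{definition}

The following change of scale produces large growth rates. Given open subsets $O_1\supseteq O_2\supseteq\dots$ of $\R$ of measure $|O_j|\le2^{-j}$, put
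\begin{equation}\label{gauge}
\theta=1+\sum_{j\ge1}\mathbf 1_{O_j},\qquad\Theta(s)=\int_0^s\theta .
\end{equation}
Then $\theta$ is lower semi-continuous, $\{\theta\le j\}=\R\setminus O_j$, and $\Theta$ is an increasing homeomorphism of $\R$ whose lower right derivative is everywhere at least $\theta$. Hence, for a scalar function $u$ and $a>0$,
\begin{equation}\label{chain}
\dd_Eu(x;v)\ge a\quad\Longrightarrow\quad\dd_E(\Theta\circ u)(x;v)\ge a\,\theta(u(x)),
\end{equation}
along the same sequences. For any null set $N\subseteq\R$ we can arrange that $\theta=+\infty$ on $N$.

For the comparison with \cite{IKR} we need only part of the structure introduced in \cite{KR}.

\begin{definition}\label{ordered}
An \emph{ordered $\varepsilon$-approximation} of $F$ is a triple $(\Omega,\mathcal P,G)$ such that:
\begin{enumerate}[(i)]
\item $\Omega$ is open in $D$, and $\mathcal P$ is a partition of $\Omega$ which is locally finite in $\Omega$;
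\item $\mathcal P$ is linearly ordered, and $\overline U\cap U'\ne\emptyset$ implies $U\le U'$;
\item for each $U\in\mathcal P$, the mapping $G_U:\overline U\cap\Omega\rightrightarrows\R^n$ is upper semi-continuous with convex compact values, and $G_U(x)\cap T_{\overline U}(x)\subseteq F(x)+\varepsilon\B$ on its domain.
\end{enumerate}
A sequence $(\Omega_k,\mathcal P_k,G^k)$ is \emph{nested} if each $U\in\mathcal P_{k+1}$ lies in some $U'\in\mathcal P_k$ and $G^{k+1}_U\subseteq G^k_{U'}$ on $U$.
\end{definition}

By (i) and (ii), $\mathcal P$ is countable and each set $U^+=\bigcup_{U'\ge U}U'$ is closed in $\Omega$.

The family $\mathbf{Green}\,\mathcal U$ of an invariant partial $\varepsilon$-approximation \cite[Definition 2.8]{IKR} is an ordered $\varepsilon$-approximation. Indeed, (i) and (iii) are part of that definition. For (ii), any two green elements $U'<U$ belong to a common relatively open partition, whose order they inherit. So $U'$ is relatively open in $U'\cup U$ and misses $\overline U$. Successive refinements in the sense of \cite[Definition 2.11]{IKR} are nested.

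\section{Main result}

Consider sets $E_k\subseteq\R^n$ and mappings
$$w_k:E_k\to\R^\nu,\qquad f_k:E_k\to\R^n,\qquad\rho_k:E_k\to(-\infty,+\infty]^\nu,\qquad k=1,2,\dots$$
We think of $f_k$ as a velocity and of $\rho_k$ as the rate at which $w_k$ grows along it. For $(x,r)\in\R^n\times\R^\nu$, let $\Lambda(x,r)$ be the set of all \emph{finite} limits
$$\lim_{i\to\infty}\big(f_{k_i}(y_i),\rho_{k_i}(y_i)\big),\quad\text{where }k_i\to\infty,\ y_i\in E_{k_i},\ (y_i,w_{k_i}(y_i))\to(x,r),$$
and put
$$H(x,r)=\overline{\mathrm{co}}\,\big(\Lambda(x,r)+\{0\}\times[0,\infty)^\nu\big).$$
Thus a velocity is ignored when its rate tends to infinity, and velocities attached to different values of $r$ are never mixed. The set $H(x,r)$ may be empty.

\begin{definition}\label{system}
These data form a \emph{quasi-Lyapunov system} for $F$ at $x_0$ if there are a relatively open neighborhood $V$ of $x_0$ in $D$, a constant $c>0$ and a countable family $\mathcal A$ of subsets of $\R^n\times\R^\nu$ such that:
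\begin{enumerate}[(i)]
\item each $E_k$ is a relatively closed subset of $V$, and $\dist(x_0,E_k)\to0$;
\item the components of $w_k$ are upper semi-continuous, $\|w_k\|\le c$, $\|f_k\|\le c$ and $\rho_k\ge-c$;
\item $\dd_{E_k}w_k(x;f_k(x))\ge\rho_k(x)$ for all $x\in E_k$;
\item if $x\in V$, $r\in\R^\nu$ and $(v,\lambda)\in H(x,r)\cap T_{\mathcal A}(x,r)$, then $v\in F(x)$.
\end{enumerate}
\end{definition}

Neither $f_k$ nor $\rho_k$ has to be measurable. We first construct a curve from conditions (i)--(iii).

\begin{prop}\label{limit}
Under (i)--(iii) there are $T>0$, a Lipschitz function $\varphi:[0,T]\to V$ with $\varphi(0)=x_0$ and a function $\omega:[0,T]\to\R^\nu$ of bounded variation such that
$$(\dot\varphi(t),\dot\omega(t))\in H(\varphi(t),\omega(t))\quad\text{a.e. on }[0,T].$$
\end{prop}

\begin{proof}
Choose $R>0$ so that $K=V\cap(x_0+R\B)$ is compact, and put $L=c+1$, $T=R/(3L)$. Take $x_k\in E_k$ with $x_k\to x_0$. We consider only those $k$ for which $1/k\le T$ and $\|x_k-x_0\|\le R/3$.

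Fix $k$. We define times $t_\alpha$ and points $y_\alpha\in E_k$ by transfinite recursion, starting from $t_0=0$, $y_0=x_k$. If $t_\alpha\le T$, condition (iii) gives $h\in(0,1/k]$ and $y_{\alpha+1}\in E_k$ such that
\begin{equation}\label{step}
\begin{gathered}
\|y_{\alpha+1}-y_\alpha-hf_k(y_\alpha)\|\le h/k,\\
w_k(y_{\alpha+1})-w_k(y_\alpha)\ge h\big(\min\{\rho_k(y_\alpha),k\}-1/k\big),
\end{gathered}
\end{equation}
and we set $t_{\alpha+1}=t_\alpha+h$. At a limit ordinal we take the limits of the preceding times and points. By induction, $y_\alpha\in E_k\cap K$ and
\begin{equation}\label{lip}
\|y_\alpha-y_\beta\|\le L(t_\alpha-t_\beta),\quad w_k(y_\alpha)-w_k(y_\beta)\ge-L(t_\alpha-t_\beta)\qquad(\beta\le\alpha).
\end{equation}
Here $y_\alpha\in K$ because $t_\alpha\le2T$. At a limit ordinal, the limit point exists by the first inequality and lies in the compact set $E_k\cap K$. The second inequality persists by upper semi-continuity.

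The times increase strictly, so the recursion stops at a countable ordinal with $t_\alpha>T$. For $t\in[0,T]\cap[t_\alpha,t_{\alpha+1})$ put
$$\tau_k(t)=t_\alpha,\qquad\varphi_k(t)=y_\alpha,\qquad\omega_k(t)=w_k(y_\alpha).$$
Then $0\le t-\tau_k(t)\le1/k$. By \eqref{lip}, the components of $\varphi_k+L\tau_k$ and $\omega_k+L\tau_k$ are nondecreasing, and they are uniformly bounded. By Helly's theorem, $(\varphi_k,\omega_k)$ converges pointwise to some $(\varphi,\omega)$ along a subsequence, to which we restrict $k$. The function $\varphi:[0,T]\to K$ is $L$-Lipschitz, $\varphi(0)=x_0$, and $\omega(t)+Lt$ is nondecreasing.

Let $\varphi$ and $\omega$ be differentiable at $t\in(0,T)$ and put $(x,r)=(\varphi(t),\omega(t))$. Suppose that $(\dot\varphi(t),\dot\omega(t))\notin H(x,r)$. Then there are $\gamma\in\R$ and a linear form $\ell(v,\lambda)=\langle p,v\rangle+\langle q,\lambda\rangle$, with all $q_j>0$, such that
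\begin{equation}\label{sep}
\ell(\dot\varphi(t),\dot\omega(t))<\gamma<\ell(v,\lambda)\quad\text{for all }(v,\lambda)\in\Lambda(x,r).
\end{equation}
This is trivial if $\Lambda(x,r)$ is empty. Otherwise strong separation from $H(x,r)$ gives a form with $q\ge0$, and $q$ can be increased slightly because $\lambda\ge-c$ on $\Lambda(x,r)$.

We claim that for some $\delta>0$ and all large $k$,
\begin{equation}\label{near}
\ell\big(f_k(y),\min\{\rho_k(y),k\}\big)\ge\gamma\quad\text{if }y\in E_k,\ \|(y,w_k(y))-(x,r)\|<\delta .
\end{equation}
If not, the opposite inequality holds along some $k_i\to\infty$ and $z_i\in E_{k_i}$ with $(z_i,w_{k_i}(z_i))\to(x,r)$. By (ii) and the positivity of $q$, the vectors $\min\{\rho_{k_i}(z_i),k_i\}$ are bounded. Hence they equal $\rho_{k_i}(z_i)$ for large $i$. A subsequence then yields a point of $\Lambda(x,r)$ at which $\ell\le\gamma$, contrary to \eqref{sep}.

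For $s\in[t,t+\eta]$, \eqref{lip} gives
$$\omega_k(t)-L(\eta+1/k)\le\omega_k(s)\le\omega_k(t+\eta)+L(\eta+1/k),$$
and likewise for $\varphi_k$. Since $\omega$ is continuous at $t$, for every small $\eta>0$ and all sufficiently large $k$ the points $(\varphi_k(s),\omega_k(s))$, $s\in[t,t+\eta]$, are within $\delta$ of $(x,r)$. Put $\psi_k(y)=\ell(y,w_k(y))$ and $C=\|p\|+\sum_jq_j$. By \eqref{step} and \eqref{near},
$$\psi_k(y_{\alpha+1})-\psi_k(y_\alpha)\ge(\gamma-C/k)(t_{\alpha+1}-t_\alpha)\quad\text{if }\tau_k(t)\le t_\alpha<\tau_k(t+\eta).$$
As $\psi_k$ is upper semi-continuous, transfinite induction gives
$$\psi_k(\varphi_k(t+\eta))-\psi_k(\varphi_k(t))\ge(\gamma-C/k)(\tau_k(t+\eta)-\tau_k(t)).$$
Let $k\to\infty$, divide by $\eta$ and let $\eta\to0$. We obtain $\ell(\dot\varphi(t),\dot\omega(t))\ge\gamma$, which contradicts \eqref{sep}.
\end{proof}

Condition (iv) makes this curve a solution. Conversely, whenever a solution exists, there is a system consisting of a single scalar function.

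\begin{thm}\label{main}
Let $D\subseteq\R^n$ be locally closed, let $F:D\rightrightarrows\R^n$ be arbitrary, and let $x_0\in D$. The following are equivalent.
\begin{enumerate}[(a)]
\item Problem \eqref{DI} has a Lipschitz solution.
\item There is a quasi-Lyapunov system for $F$ at $x_0$.
\item There are a locally closed set $E$ with $x_0\in E\subseteq D$, a bounded upper semi-continuous $w:E\to\R$, a bounded $f:E\to\R^n$ and a lower semi-continuous $\rho:E\to[0,+\infty]$ such that
$$\dd_Ew(x;f(x))\ge\rho(x)\quad\text{for all }x\in E,$$
and the restriction of $f$ to each set $\{\rho\le j\}$, $j\in\mathbb N$, is a continuous selection of $F$.
\end{enumerate}
In particular, if $F$ is bounded, each of (b) and (c) is necessary and sufficient for \eqref{DI} to have a solution.
\end{thm}

\begin{proof}
(b)$\Rightarrow$(a). Apply Lemma \ref{tangent} to the pair $(\varphi,\omega)$ from Proposition \ref{limit}, and use (iv).

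(c)$\Rightarrow$(b). Choose a relatively open $V\subseteq D$ in which $E$ is a closed subset. Take the constant sequence $(E,w,f,\rho)$ and $\mathcal A=\emptyset$. If $x\in V$ and a sequence $y_i\to x$ generates $(v,\lambda)\in\Lambda(x,r)$, then $x$ and all but finitely many $y_i$ lie in one set $\{\rho\le j\}$. So $v=f(x)\in F(x)$, and the same holds for every $(v,\lambda)\in H(x,r)$.

(a)$\Rightarrow$(c). Let $\varphi:[0,T]\to D$ be a Lipschitz solution. If it is constant, take $E=\{x_0\}$ and let $w$, $f$, $\rho$ be zero. Otherwise we may shorten the interval so that $\varphi(T)\ne x_0$. The time of the last visit,
$$\sigma(x)=\max\{t:\varphi(t)=x\},$$
is upper semi-continuous on $\varphi([0,T])$. Hence $P=\{t:\sigma(\varphi(t))=t\}$ is a Borel set. By Lusin's theorem there are open sets $O_j$ as in \eqref{gauge} with the following property: on $J_j=[0,T]\setminus O_j$ the derivative $\dot\varphi$ exists and belongs to $F(\varphi)$, and the restrictions of $\dot\varphi$ and $\mathbf 1_P$ to $J_j$ are continuous. Put
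$$E=\varphi([0,T])\setminus\{\varphi(T)\},\qquad w=\Theta\circ\sigma,\qquad\rho=\theta\circ\sigma .$$
For $x\in E$ we have $t=\sigma(x)<T$. Let $f(x)$ be a cluster point of $(\varphi(t+h)-x)/h$ as $h\searrow0$. For small $h$ we have $\varphi(t+h)\in E$ and $w(\varphi(t+h))\ge\Theta(t+h)$. Therefore $\dd_Ew(x;f(x))\ge\theta(t)=\rho(x)$.

Finally, $\rho$ takes values in $\mathbb N\cup\{+\infty\}$ and $\{\rho\le j\}=E\cap\varphi(J_j\cap P)$. The set $J_j\cap P$ is compact, and $\varphi$ is injective on it with inverse $\sigma$. So $\{\rho\le j\}$ is closed in $E$, and on this set $f=\dot\varphi\circ\sigma$ is a continuous selection of $F$.
\end{proof}

We now specialize to the setting of \cite{IKR}. Given a nested sequence, we add a level zero: $\Omega_0=D$, $\mathcal P_0=\{D\}$ and $G^0_D\equiv M\B$, where $M>0$ is any constant.

\begin{corol}\label{ikr}
Let $F$ be bounded with closed values. Let $(\Omega_k,\mathcal P_k,G^k)$, $k\ge1$, be nested ordered $\varepsilon_k$-approximations of $F$, with $\varepsilon_k\to0$. Let $u_k:D\to\R$ be upper semi-continuous and uniformly bounded above near $x_0\in D$, with $\dist(x_0,\{u_k>0\})\to0$. Assume that:
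\begin{enumerate}[(1)]
\item if $u_k(x)>0$, $m\le k$ is the largest index with $x\in\Omega_m$, and $x\in U\in\mathcal P_m$, then $\dd_Uu_k(x;v)\ge1$ for some $v\in G^m_U(x)$;
\item the set $N$ of finite limits $\lim_iu_{k_i}(y_i)$, where $k_i\to\infty$, $u_{k_i}(y_i)>0$ and $y_i$ tends to a point of $D\setminus\bigcap_m\Omega_m$, has measure zero.
\end{enumerate}
Then \eqref{DI} has a solution.
\end{corol}

\begin{proof}
Only large $k$ matter. Choose $x_k\to x_0$ with $u_k(x_k)>0$, and a relatively open neighborhood $V$ of $x_0$ on which the $u_k$ are uniformly bounded above. Put $E_k=\{x\in V:u_k(x)\ge u_k(x_k)\}$, and let $f_k(x)$ be the vector $v$ from (1). It is tangent to $U$, so the $f_k$ are uniformly bounded by Definition \ref{ordered}(iii). Take $\theta$ as in \eqref{gauge}, infinite on $N$.

We encode the partitions by one function. List all pairs $(m,U)$ with $m\ge0$ and $U\in\mathcal P_m$ as $(m_j,U_j)$, $j\ge1$, repetitions being allowed. Put
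$$e_j=\mathbf 1_{U_j^+},\qquad\chi_j=\min\Big\{1,\min_{i\le j}\dist(\cdot,D\setminus\Omega_{m_i})\Big\},\qquad b_k=\sum_{j:\,m_j\le k}3^{-j}\chi_je_j .$$
Each $\chi_je_j$ is upper semi-continuous on $D$, because $U_j^+$ is closed in $\Omega_{m_j}$ and the continuous function $\chi_j$ vanishes outside $\Omega_{m_j}$. Hence $b_k$ is upper semi-continuous too. Set
$$w_k=(\Theta\circ u_k,\,b_k),\qquad\rho_k=(\theta\circ u_k,\,-\|f_k\|),\qquad\mathcal A=\{\overline{U_j}\times\R^2:j\ge1\}.$$
Conditions (i) and (ii) of Definition \ref{system} hold. For (iii), let $x\in E_k$, and let $m$, $U$ and $y_i\in U$ be given by (1). Then $y_i\in E_k$ for large $i$. If $m_j\le m$, then $e_j$ is constant on $U$. If $m<m_j\le k$, then $\chi_j(x)=0$. Since each $\chi_j$ is $1$-Lipschitz, $b_k(y_i)-b_k(x)\ge-\|y_i-x\|$. Together with \eqref{chain}, this gives (iii).

For (iv), let $x\in V$ and let $(k_i,y_i)$ generate a point $(v',\lambda')\in\Lambda(x,r)$. Then $u_{k_i}(y_i)\to s=\Theta^{-1}(r_1)$ and $\theta(s)\le\lambda_1'<\infty$. So $s\notin N$, and therefore $x\in\bigcap_m\Omega_m$. After passing to a diagonal subsequence, each $e_j(y_i)$ is eventually equal to some $\bar e_j\in\{0,1\}$, and
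$$r_2=\sum_j3^{-j}\chi_j(x)\bar e_j .$$
The numbers $\chi_j(x)$ are positive and nonincreasing, so each weight exceeds the sum of all later ones. Thus $(x,r)$ determines every $\bar e_j$.

Fix $m\ge1$. Some neighborhood of $x$ in $\Omega_m$ meets only finitely many elements of $\mathcal P_m$. For large $i$, the one containing $y_i$ is the largest $U$ among them with $y_i\in U^+$. So $y_i$ eventually lies in an element $U$ which depends only on $x$, $r$ and $m$. By nestedness $f_{k_i}(y_i)\in G^m_U(y_i)$, whence $x\in\overline U$ and $v'\in G^m_U(x)$.

This set is closed and convex. Hence every $(v,\lambda)\in H(x,r)\cap T_{\mathcal A}(x,r)$ satisfies
$$v\in G^m_U(x)\cap T_{\overline U}(x)\subseteq F(x)+\varepsilon_m\B .$$
Letting $m\to\infty$ gives (iv), and Theorem \ref{main} applies.
\end{proof}

\begin{rem}
Theorem 3.3 of \cite{IKR} is a special case. There $u_1\ge u_2\ge\dots\ge0$ are continuous, $\{u_k>0\}=\Omega_k$ and $x_0\in\bigcap_k\overline{\Omega_k}$. Moreover, $u_k$ is smooth on each $U\in\mathcal P_k$, with $\langle\nabla u_k(x),v\rangle\ge1$ for some $v\in G^k_U(x)\cap T_U(x)$. This gives (1). Since $u_k\le u_m$ for $k\ge m$ and $u_m$ vanishes outside $\Omega_m$, we have $N\subseteq\{0\}$.

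The extension is strict already on $\R$. Let $F(1/j)=\{-1\}$ for $j\ge1$, let $F=\{1\}$ elsewhere, and let $x_0=0$. The corollary applies with $u_k(x)=x$, the single element $\Omega_k=\R\setminus\{0,1,\frac12,\dots\}$ and $G\equiv\{1\}$. Under the hypotheses of \cite{IKR}, Proposition 3.2 there would give a $\frac12$-solution lying in $\Omega_2$ for $t>0$, so some $x=1/j$ would belong to an element $U\in\mathcal P_2$. Then $G^2_U(x)\cap T_U(x)$ contains a negative number, and $x$ is not isolated in $U$. At nearby points of $U$ the values of $G^2_U$ meet $[\frac12,\frac32]$. Upper semi-continuity and convexity give $0\in G^2_U(x)$, contrary to Definition \ref{ordered}(iii).
\end{rem}

The next corollary is stated without approximations. Its proof adapts the selection method of \cite{B90} and the energy argument of \cite{BCC}.

\begin{corol}\label{olech}
Let $D$ be open, let $F$ be bounded with nonempty closed values, and let $W:\R^n\to\R$ be convex. Call $x\in D$ regular if at least one of the following holds:
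\begin{enumerate}
\item[(L)] $F$ is lower semi-continuous at $x$;
\item[(C)] $F$ is upper semi-continuous at $x$ and $F(x)$ is convex;
\item[(M)] $F$ is upper semi-continuous at $x$ and $F\subseteq\partial W$ near $x$.
\end{enumerate}
Let $u:D\to\R$ be continuous and of class $C^1$ on $\Omega=\{u>0\}$, with $\max_{v\in F(x)}\langle\nabla u(x),v\rangle\ge1$ on $\Omega$. If $u$ maps the nonregular points of $\Omega$ into a null set $N$, then \eqref{DI} has a solution for every $x_0\in\overline\Omega\cap D$.
\end{corol}

\begin{proof}
Let $c$ bound $F$. We add time as a variable, write $z=(t,x)$, and work with $\{1\}\times F$. The cones
$$C=\{(t,x):\|x-x'\|<(c+1)(t-t'),\ t<t''\}$$
with rational parameters form a countable base of $\R^{n+1}$. No vector $(1,v)$ with $\|v\|\le c$ is tangent to a boundary $\partial C$, since both $t$ and $(c+1)t-\|x-x'\|$ grow at rate at least $1$ along it. Let $Z$ consist of the points $(t,x)\in\R\times\Omega$ which lie on no $\partial C$ and for which $x$ satisfies (L).

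For $x\in\Omega$ let $F'(x)$ be the closure of $\{v\in F(x):\langle\nabla u(x),v\rangle>\frac12\}$. This mapping is lower semi-continuous wherever $F$ is. We construct a selection $g(t,x)\in F'(x)$ which is continuous at every point of $Z$.

Put $\delta_m=2^{-m}(c+1)$. We define disjoint families $\mathcal W_m$ of open sets covering $Z$, and vectors $v_U$ with $\dist(v_U,F'(x))<\delta_m$ for $(t,x)\in U\in\mathcal W_m$. Start with $U=\R\times\Omega$ and $v_U=0$. Given $U\in\mathcal W_m$, lower semi-continuity lets us cover $Z\cap U$ by basic cones $C_i\subseteq U$, with vectors $v_i$ such that $\|v_i-v_U\|<\delta_m$ and $\dist(v_i,F'(x))<\delta_{m+1}$ on $C_i$. The sets $C_i\setminus\bigcup_{l<i}\overline{C_l}$ still cover $Z\cap U$. We put them in $\mathcal W_{m+1}$, with the vectors $v_i$.

If $z$ is covered by every $\mathcal W_m$, let $g(z)$ be the limit of the corresponding vectors. Otherwise let $g(z)$ be a point of $F'(x)$ nearest to the last of them. Then $\|g-v_U\|\le2\delta_m$ on $U\in\mathcal W_m$, which gives the required continuity.

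Let $V$ be an open neighborhood of $(0,x_0)$ with compact closure in $\R\times D$. Take $x_k\in\Omega$ tending to $x_0$, and $\theta$ infinite on $N\cup\{0\}$. On $E_k=\{z\in V:u(x)\ge u(x_k)\}$ put
$$w_k(z)=\big(\Theta(u(x)),W(x)\big),\quad f_k(z)=(1,g(z)),\quad\rho_k(z)=\big(\tfrac12\theta(u(x)),W'(x;g(z))\big),$$
where $W'$ is the directional derivative. Conditions (i)--(iii) of Definition \ref{system} hold, the last one along rays. Let $\mathcal A$ consist of the sets $\partial C\times\R^2$ and the set $\{(z,r):r_2=W(x)\}$.

Suppose that $((1,v),\lambda)\in H(z,r)\cap T_{\mathcal A}(z,r)$. Since $\Lambda(z,r)\ne\emptyset$, we have $r_2=W(x)$, $u(x)\ge0$ and $\theta(u(x))<\infty$. So $x$ is a regular point of $\Omega$. By tangency, $z$ lies on no $\partial C$. In case (L) we get $z\in Z$ and $v=g(z)\in F(x)$. In the other cases $v'\in F(x)$ for every $((1,v'),\lambda')\in\Lambda(z,r)$, which settles (C).

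In case (M) we also have $\lambda'_2\ge\|v'\|^2$, so
$$\lambda'_2-2\langle v,v'\rangle+\|v\|^2\ge\|v'-v\|^2\ge\dist(v,F(x))^2 .$$
The left-hand side is affine in $(v',\lambda')$ and nondecreasing in $\lambda'$. So its lower bound extends to $H(z,r)$, giving $\lambda_2-\|v\|^2\ge\dist(v,F(x))^2$. On the other hand, $v\in\overline{\mathrm{co}}\,F(x)\subseteq\partial W(x)$, and $(-v,-\lambda_2)$ is tangent to the graph of $W$. Hence $-\lambda_2\ge-\|v\|^2$, and $v\in F(x)$. This proves (iv).
\end{proof}

If all points are regular, no function $u$ is needed: apply the corollary to $\{1\}\times F$, with $u=1+t$ and the convex function $t+W(x)$.

\section{Two examples}

\subsection{Chattering at a degenerate point}

Let $X_+$ and $X_-$ be $C^\infty$ vector fields on $\R^n$, with Lie derivatives $L_+$ and $L_-$, and let $h\in C^\infty(\R^n)$. Put $F=\{X_\pm\}$ on $\{\pm h>0\}$ and $F=\{X_+,X_-\}$ on $\{h=0\}$. Assume that
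\begin{equation}\label{order}
\nabla h\ne0\quad\text{and}\quad L_+^jh=L_-^jh\ \ (0\le j<m)\qquad\text{on }\{h=0\},
\end{equation}
and let $S=\{h=L_+h=\dots=L_+^{m-1}h=0\}$. Ivanov \cite[Theorem 1.1]{I} proved that solutions start from every point if $m\ge3$ and \emph{neither} $L_+^mh$ \emph{nor} $L_-^mh$ vanishes anywhere on $S$. He also showed that this fails for $m=2$. We allow either function to vanish. The set of bad points then need not be closed, and we do not try to keep trajectories away from it.

\begin{thm}\label{chatter}
Let \eqref{order} hold, where $m\ge3$ and $m\not\equiv2\pmod4$. If $L_+^mh$ and $L_-^mh$ have no common zero on $S$, then \eqref{DI} has a solution for every $x_0\in\R^n$.
\end{thm}

\begin{proof}
\emph{Step 1: reduction.} Put $y_j=L_+^jh$, $Y=(y_0,\dots,y_{m-1})$ and $a_\pm=L_\pm y_{m-1}$. Let $I_j$ be the ideal of $C^\infty(\R^n)$ generated by $y_0,\dots,y_j$. By \eqref{order}, $y_j=L_-^jh+hs_j$ for $j<m$, with $s_j$ smooth and $s_0=0$. Applying $L_-$ gives
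\begin{equation}\label{ideal}
L_\pm y_j-y_{j+1}\in I_j\quad(j\le m-2),\qquad a_\pm=L_\pm^mh\ \text{ on }S .
\end{equation}
If $x_0\notin S$, or $a_+(x_0)>0$, or $a_-(x_0)<0$, Taylor's formula shows that the trajectory of one of the fields $X_\pm$ enters $\{\pm h>0\}$ and is a solution. Otherwise the hypothesis gives $a_+<a_-$ on an open ball $V$ around $x_0$. Put
$$B=\{x\in S\cap V:a_+(x)<0<a_-(x)\}.$$

The mapping $Y$ is a submersion at the points of $S\cap V$, by the usual relative degree argument. Indeed, regard vector fields as derivations, and let $Z_0=X_--X_+$, $Z_{i+1}=[Z_i,X_+]$. Then $Z_{i+1}y_j=Z_iy_{j+1}-L_+(Z_iy_j)$ and $L_+I_l\subseteq I_{l+1}$. By induction on $i$, we get $Z_iy_j\in I_{i+j}$ if $i+j\le m-2$, and $Z_iy_j\in a_--a_++I_{m-1}$ if $i+j=m-1$. So the matrix $(Z_iy_j)_{i,j<m}$ is nonsingular on $S\cap V$.

\emph{Step 2: a homogeneous model.} On $\R^m$ give the coordinate $y_j$ the weight $m-j$. Let $|y|_*$ be homogeneous of degree $1$ for these weights, and smooth and positive off the origin. For $a\in\R$, let $\partial_a$ be the derivative along $(y_1,\dots,y_{m-1},a)$. We use quadratic forms familiar from oscillation theory (cf.\ \cite{KC}):
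$$Q_0=-\frac12\sum_{j<m}(-1)^jy_jy_{m-1-j}\ \ (m\text{ odd}),\qquad Q_0=-\sum_{j<m/2}(-1)^jy_jy_{m-1-j}\ \ (4\mid m).$$
By telescoping, $\partial_aQ_0=-ay_0$ in the first case and $\partial_aQ_0=-ay_0+y_{m/2}^2$ in the second. For $1\le j<m$ put $Q_j=y_{j-1}y_j|y|_*^{2j-m}$. All $Q_j$ are homogeneous of degree $m+1$.

We combine them as in Matrosov's method. Fix $0<\alpha<\beta$ and consider the compact sets
$$\Sigma_j=\{(y,a):|y|_*=1,\ \alpha\le|a|\le\beta,\ ay_0\le0,\ y_i=0\text{ for }i<j\}.$$
We have $\partial_aQ_0\ge\alpha|y_0|$ on $\Sigma_0$, and $\partial_aQ_j=y_j^2$ on $\Sigma_j$ for $j\ge1$. So on $\Sigma_j$ the function $\partial_aQ_j$ is nonnegative and can vanish only on $\Sigma_{j+1}$, while $\Sigma_m=\emptyset$. Put $P_{m-1}=Q_{m-1}$ and $P_j=Q_j+\eta_jP_{j+1}$. By compactness and downward induction, $\partial_aP_j>0$ on $\Sigma_j$ when $\eta_j>0$ is small. Thus $P=P_0$, extended by $P(0)=0$, satisfies for some $\delta>0$
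\begin{equation}\label{model}
\partial_aP(y)\ge2\delta|y|_*^m\qquad(y\ne0,\ \alpha\le|a|\le\beta,\ ay_0\le0).
\end{equation}
At $y^*=(1,0,\dots,0,-1)$ we have $Q_0=1$, so a small $\eta_0$ also ensures $P(y^*)>0$.

\emph{Step 3: local functions.} Put $f=0$ on $B$. On $V\setminus B$ put $f=X_+$ where $h\ge0$ and $f=X_-$ where $h<0$. Near a given point of $B$ we have $a_+<0<a_-$ and $\alpha\le|a_\pm|\le\beta$ for some $\alpha,\beta$. Take the corresponding $P$, and let
$$u=\sgn(P\circ Y)\,|P\circ Y|^{1/(2m+2)} .$$
Near that point, the elements of $I_j$ are $O(|Y|_*^{m-j})$, while $\partial P/\partial y_j=O(|y|_*^{j+1})$. By \eqref{ideal} and \eqref{model}, on a small open neighborhood $V'\subseteq V$ of the point we get $\langle\nabla(P\circ Y),f\rangle\ge\delta|Y|_*^m$ outside $B$. Since $P=O(|y|_*^{m+1})$, there is $\delta'>0$ such that
\begin{equation}\label{fast}
\liminf_{t\searrow0}\frac{u(x+tf(x))-u(x)}t\ge\delta'|Y(x)|_*^{-1/2},\qquad x\in V'\setminus B.
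\end{equation}
The left-hand side is $+\infty$ where $P(Y(x))=0$.

For $x\in B$, the submersion property gives points $x_s=x+O(s)$ with $Y(x_s)=(s^m,0,\dots,0,-s)$ for small $s>0$. They do not depend on $P$. We have $u(x)=0$, and $u(x_s)$ is a positive constant times $s^{1/2}$.

\emph{Step 4: gluing.} Let $(\chi_i)$ be a smooth, locally finite partition of unity with compact supports on the union of the sets $V'$, subordinate to them. Let $u_i$ and $\delta_i'$ be the corresponding functions and constants. Choose $\epsilon_i>0$ with $\epsilon_i(1+\mathrm{Lip}\,\chi_i)\sup_V|u_i|\le2^{-i}$. Then $w=\sum_{i\ge1}\epsilon_i\chi_iu_i$ is bounded and continuous on $V$, and
$$w(x')-w(x)\ge\sum_i\epsilon_i\chi_i(x)\big(u_i(x')-u_i(x)\big)-\|x'-x\|,$$
where the sum is finite for each $x$. Put
$$\rho(x)=-\|f(x)\|+\sum_{i:\,\chi_i(x)>0}\epsilon_i\chi_i(x)\delta_i'\,|Y(x)|_*^{-1/2},$$
which is $+\infty$ on $B$. Then $\dd_Vw(x;f(x))\ge\rho(x)$ on $V$. Outside $B$ this follows from \eqref{fast}. On $B$ it follows by using the points $x_s$ with time steps $s^{3/4}$.

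Take the constant sequence $(V,w,f,\rho)$ and $\mathcal A=\{S_j\times\R:j<m\}$, where $S_j=\{y_0=\dots=y_j=0\}$. It remains to check Definition \ref{system}(iv). Let $(v,\lambda)\in H(x,r)\cap T_{\mathcal A}(x,r)$. Since $\rho$ tends to $+\infty$ at every point of $B$, we have $x\notin B$. Since $f$ is a selection of $F$ where $\rho$ is finite, and $F$ has closed graph, $v\in\mathrm{co}\,F(x)$.

Suppose that $v\notin F(x)$. Then $h(x)=0$ and $v=\mu X_+(x)+(1-\mu)X_-(x)$ with $0<\mu<1$. Let $j<m$ be the largest index with $x\in S_j$. Tangency gives $\langle\nabla y_j(x),v\rangle=0$. If $j\le m-2$, this says $y_{j+1}(x)=0$, contrary to the choice of $j$. If $j=m-1$, it says $\mu a_+(x)+(1-\mu)a_-(x)=0$, which forces $x\in B$. Hence $v\in F(x)$, and Theorem \ref{main} applies.
\end{proof}

\begin{rem}
The remaining nondegeneracy assumption cannot be omitted for any $m$. In the coordinates $(y_0,\dots,y_{m-1},\zeta)$ take
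$$h=y_0,\qquad X_\pm=(y_1,\dots,y_{m-1},\phi(\zeta),\mp1),\qquad\phi(\zeta)=\sgn(\zeta)e^{-1/\zeta^2}.$$
Then \eqref{order} holds, and the origin is the only common zero on $S$. Suppose that a solution on $[0,T]$, $T\le1$, starts from the origin. Since $|\dot\zeta|=1$ a.e., for large $j$ there is a first time $t_j$ with $|\zeta(t_j)|=1/j$. The harmonic series diverges, so $t_j-t_{j+1}<1/j$ for some arbitrarily large $j$. Fix such a $j$; by symmetry let $\zeta(t_j)=1/j$. Then $\zeta\ge-1/(j+1)$ on $[0,t_j]$, and Taylor's formula gives
$$m!\,y_0(t_j)\ge j^{-3m}\phi(j^{-1}-j^{-3})-\phi\big(\tfrac1{j+1}\big)=j^{-3m}e^{-j^2+O(1)}-e^{-(j+1)^2}>0 .$$
So $\dot\zeta=-1$ near $t_j$, which contradicts the minimality of $t_j$.
\end{rem}

\subsection{A semi-algebraic inclusion}

The conditions in Theorem \ref{main} quantify over functions. For definable $F$ one might hope for a test involving only tangent cones, Lie derivatives and similar data at $x_0$. The next theorem excludes every such test that defines a Borel set. Accumulating switches were used to encode logical complexity by Asarin and Maler \cite{AM}; see also \cite{BG} for discontinuous equations.

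\begin{thm}\label{borel}
For some $n$ there is a bounded upper semi-continuous $F:\R^n\rightrightarrows\R^n$, with nonempty compact values and semi-algebraic graph, such that the set of points $x_0$ for which \eqref{DI} has a solution is not Borel.
\end{thm}

\begin{proof}
\emph{Step 1: a non-Borel set.} Enumerate the finite sequences of natural numbers computably and without repetition as $q_1,q_2,\dots$ Call two binary words $\sigma,\tau$ of length $l$ a \emph{good pair} if $\tau\le\sigma$ componentwise, $\tau_l=1$, and $\{q_i:\tau_i=1\}$ is a chain under extension. For infinite binary sequences, $(\sigma,\tau)$ has infinitely many good initial segments exactly when $\{q_i:\tau_i=1\}$ is an infinite chain in $\{q_i:\sigma_i=1\}$. The set of $\sigma$ admitting such a $\tau$ is not Borel. Indeed, its intersection with the closed set of trees is the set of trees with an infinite branch, which is not Borel \cite[Theorem 27.1]{K}. Let $A$ be its image under the homeomorphism $\sigma\mapsto\sum_i2\sigma_i3^{-i}$ onto the Cantor set.

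A good pair of length $l$ determines two intervals of the $l$-th stage of the Cantor construction. Write them as $[\xi_2-1,\xi_2]/\xi_1$ and $[\xi_3-1,\xi_3]/\xi_1$, where $\xi_1=3^l$. The triples so obtained form a computable set. By the Davis--Putnam--Robinson--Matiyasevich theorem \cite{M}, this set is the projection of the set of positive integer zeros of a polynomial $p(\xi_1,\dots,\xi_k)$. Define the closed semi-algebraic set
$$\Phi=\{(a,b,\xi)\in\R^{2+k}:p(\xi)=0,\ \xi_2-1\le a\xi_1\le\xi_2,\ \xi_3-1\le b\xi_1\le\xi_3\}.$$
Then $a\in A$ if and only if, for some $b\in[0,1]$, we have $(a,b,\xi)\in\Phi$ for positive integer vectors $\xi$ with arbitrarily large $\xi_1$.

\emph{Step 2: the inclusion.} Let $\Psi$ be the set of $(a,b,s,r_0,\dots,r_k)$ with all $r_j>0$, $r_1\le sr_0$ and $(a,b,r_0/r_1,\dots,r_0/r_k)\in\Phi$. A point of $\overline\Psi$ with all $r_j>0$ belongs to $\Psi$.

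For $x=(a,s,y,e,z_0,\dots,z_k)\in\R^4\times\mathbb C^{k+1}$, let $\Gamma(x)$ be the possibly empty set of velocities such that
$$\dot a=0,\qquad\dot s=1,\qquad s\dot y=y,\qquad0\le\dot y\le1,\qquad e\ge0,$$
and one of the following two groups of conditions holds:
\begin{itemize}
\item \emph{reset:} $\dot e=-1$, and $z_j\in[0,\infty)$, $|\dot z_j|\le1$ for all $j$;
\item \emph{rotation:} $\dot e=1$, $(a,\dot y,s,|z_0|,\dots,|z_k|)\in\overline\Psi$, and for all $j$
\begin{equation}\label{rot}
|\dot z_j|=1,\qquad|z_j|\dot z_j=\mathrm iz_j,\qquad\big|z_j-|z_j|\big|\le2\big|z_0-|z_0|\big| .
\end{equation}
\end{itemize}
With one more real variable $\kappa$, put
$$F(x,\kappa)=\big(\Gamma(x)\times\{0\}\big)\cup\{(0,d):d=\pm1,\ d\kappa\le0\}.$$
This mapping is bounded, with nonempty values and closed semi-algebraic graph. So it is upper semi-continuous with compact values. Along a solution $\kappa\dot\kappa\le0$. Hence $\kappa(0)=0$ forces $\kappa\equiv0$ and $\dot x\in\Gamma(x)$ a.e. It suffices to show that $\dot x\in\Gamma(x)$ has a solution from $(a,0,\dots,0)$ exactly when $a\in A$.

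\emph{Step 3: a solution gives $a\in A$.} Along a solution on $[0,T]$ we have $s=t$ and $y=bt$ for a constant $b\in[0,1]$. Let $0<\eta<T/(1+2\pi)$. Since $e\ge0=e(0)$, the rotation conditions hold on a subset of $(0,\eta)$ of positive measure. The derivative of a Lipschitz function vanishes a.e.\ on its zero set. Applying this to the $z_j$ and to $\mathrm{Im}\,z_0$, we find a rotation time $t^*\in(0,\eta)$ at which all $r_j=|z_j(t^*)|$ are positive and $z_0(t^*)\notin[0,\infty)$. Note that $r_0\le t^*$.

Let $(t_1,t_2)$ be the component of $\{t\in(0,T):z_0(t)\notin[0,\infty)\}$ containing $t^*$. There \eqref{rot} holds a.e., so $|z_j|\equiv r_j$. The inequality in \eqref{rot} extends to the endpoints by continuity. It gives $z_j(t_1)=r_j$, and therefore
$$z_j(t)=r_j\exp\big(\mathrm i(t-t_1)/r_j\big),\qquad t\in[t_1,t_2].$$
Since $t_1+2\pi r_0<T$, we get $t_2=t_1+2\pi r_0$, and the same inequality gives $z_j(t_2)=r_j$. So all $\xi_j=r_0/r_j$ are positive integers. The definition of $\Psi$ gives $(a,b,\xi)\in\Phi$ and $\xi_1\ge1/t^*>1/\eta$. As $\eta$ is arbitrarily small, $a\in A$.

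\emph{Step 4: $a\in A$ gives a solution.} Choose $b\in[0,1]$ and positive integer vectors $\xi^l$, $l\ge0$, with $(a,b,\xi^l)\in\Phi$ and $\xi^l_1\ge2^l$. Put $t_l=2^{-l}$, $r_0^l=t_l/(4\pi)$ and $r_j^l=r_0^l/\xi_j^l$. Let $s=t$ and $y=bt$.

For $l\ge1$, on $[t_l,\frac32t_l]$ put $e=t-t_l$ and $z_j=r_j^l\exp(\mathrm i(t-t_l)/r_j^l)$. Every $z_j$ makes a whole number of turns. If $d\le\pi r_0^l$ is the distance from $t$ to the nearer endpoint, then $|z_j-r_j^l|\le d$ and $|z_0-r_0^l|\ge2d/\pi$. So the rotation conditions hold. On $[\frac32t_l,2t_l]$ put $e=2t_l-t$, and move $z_j$ linearly from $r_j^l$ to $r_j^{l-1}$. The distance is at most $t_l/(2\pi)$, so the reset conditions hold. The resulting curve is Lipschitz on $(0,1]$ and tends to $(a,0,\dots,0)$ as $t\to0$.
\end{proof}

\section{Concluding remarks}

Theorem \ref{main} gives a necessary and sufficient condition of the kind requested in the second open problem of \cite{IKR}, for bounded right-hand sides and without using definability. The function in the proof of necessity is built from a solution. That direction therefore shows that the method misses no solvable problem, but it does not supply a procedure for deciding solvability.

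Theorem \ref{borel} limits how much more can be expected. For its mapping $F$, no countable Boolean combination of definable conditions on $x_0$ characterizes solvability. A single quasi-Lyapunov system serves the locally closed set $\{x\in V:\dist(x,E_k)\to0\}$, so countably many systems cannot serve all solvable initial points either. Nor can the data in Theorem \ref{main}(c) always be semi-algebraic. By the Tarski--Seidenberg theorem, semi-algebraic data of a fixed complexity serve a semi-algebraic set of initial points, and the union of these sets over all complexities is Borel.

We end with two questions.

1. Does Theorem \ref{chatter} hold for $m=6,10,14,\dots$? For these orders the term $y_{m/2}^2$ in $\partial_aQ_0$ has the wrong sign, and we have not improved on \cite{I}.

2. What is the least dimension in which Theorem \ref{borel} holds? In particular, do the solvable initial points of a planar semi-algebraic inclusion form a semi-algebraic set?

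\end{document}
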